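# Instance-Optimal POMDP Simplification with Two-Sided Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online planning in Partially Observable Markov Decision Processes (POMDPs) is limited by the observation branches of the belief tree. Kong and Indelman bracket the optimal $Q$-function between an adaptive open-loop tree and an adaptive fully observable tree, but do not bound the width of the bracket. We give a bracket of any prescribed small width $\varepsilon$ whose branching is optimal for each individual sensor. The sensor may be any channel that reads an $n$-valued feature of the state, and the state and observation spaces may be continuous. We construct two finite channels that depend only on the sensor, the horizon and $\varepsilon$. Their branching number, the exponential of an entropy, is at most $C_n$ times the branching number needed merely to write down $\varepsilon$-optimal policies for POMDPs with that sensor. For long horizons this also bounds the size of the two trees. For a class of two-input sensors we compute the optimum, and its exponent in the horizon takes every value in $(0,1/4]$.

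## 1 Introduction

A POMDP describes an agent that must act while seeing its state only through a noisy sensor. Tree search for such an agent branches on every action and every observation, so practical planners work with a smaller tree. In safety-critical use, the smaller tree should also certify its answer.

Kong and Indelman [1] obtain a certificate from a *topology*, which marks each node as closed-loop or simplified. A simplified node receives no observation in their lower tree and receives the state in their upper tree. Their main result [1, Theorem 1] is
$$Q^{\pi^{\mathrm{AOL},\tau_L*}}(b_0,a_0)\le Q^{*}(b_0,a_0)\le Q^{\pi^{\mathrm{AFO},\tau_U*}}(b_0,a_0).\tag{1}$$
The optimal action is identified once the intervals of different actions separate.

However, (1) does not say how large the trees must become before this happens. With a continuous sensor, even one closed-loop node has infinitely many children. A rate over all sensors would not settle the matter either, because some sensors need far fewer branches than others.

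We therefore compare against a benchmark attached to the given sensor. It is the branching needed by near-optimal policies that are tailored to each problem, with full knowledge of its solution and no obligation to certify anything. Our contributions are the following.

- We extend (1) by a third node mode that guarantees a bracket of width $\varepsilon$. Its branching matches the benchmark up to a constant factor, for every sensor and horizon, at the same accuracy (Theorem 1).
- We turn this into a bound on tree size by using the simplified nodes of [1] on atypical histories (Theorem 2).
- We show that the lower tree can be executed without replanning (Proposition 1).
- We evaluate the benchmark for two-input sensors with bounded, non-atomic likelihood ratio (Theorem 3).

## 2 Related Work

**Open-Loop Planning and Value Bounds.** Flaspohler et al. [2] bound the loss of macro-actions through the value of information, which requires the value function. The fast informed bound [3] and its refinements [4] tighten the fully observable relaxation by delaying the revelation of the state. They do not reach a prescribed accuracy.

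**Observation Quantization.** Hoey and Poupart [5] partition observations using the value function. Kara et al. [6] and Demirci et al. [7] bound the loss from quantization under regularity assumptions on the channel. Sampling and Voronoi methods [8, 9] give estimates that hold with high probability, whereas our bounds hold surely. In coding theory, channels are degraded and upgraded at the optimal worst-case rate for one functional, mutual information [10, 11]. To our knowledge, none of these results is optimal sensor by sensor.

**Tools.** We use Blackwell's order [12] and the minimax argument behind Le Cam's randomization criterion [13]. Merging points into barycenters and splitting them onto vertices are the classical bounds of stochastic programming [14]. Our cells are ellipsoids of a log-Laplace transform [15, 16], in the spirit of Macbeath-region coverings [17, 18]. We select the transform by optimizing a log-volume, as in optimal design [19]. Errors are summed over time by a total-variance argument, as in [20].

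## 3 POMDP Preliminaries

Consider a POMDP $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,r,b_0\rangle$ with $\mathcal X,\mathcal Z$ standard Borel and $\mathcal A$ finite. The agent takes actions $a_0,\dots,a_L$ and observes $z_t$ before choosing $a_t$, for $t\ge1$. We rescale the bounded rewards so that the return $\sum_{t=0}^Lr(x_t,a_t)$ lies in $[0,1]$. Policies may use the history and private randomness. The optimal expected return with first action $a_0$ is $Q^*(b_0,a_0)$.

A *channel* with $n\ge2$ inputs is a family $K=(K_1,\dots,K_n)$ of probability measures on a common space. The POMDP *has sensor* $K$ if $\mathbb P_Z(\cdot\mid x)=K_{y(x)}$ for a measurable feature $y:\mathcal X\to\{1,\dots,n\}$. Every finite-state POMDP has this form, and $\mathcal X$ may also be infinite. Let $\mathcal M(K,L)$ be the class of all POMDPs with sensor $K$ and horizon $L$.

Write $K'\preceq K$ if some Markov kernel $R$ satisfies $K'_y=RK_y$ for all $y$. The *branching number* of a channel with countably many outcomes is
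$$\operatorname{br}(K')=\max_y\exp H(K'_y),$$
where $H$ is Shannon entropy in nats. It never exceeds the number of outcomes.

## 4 Quantization as Simplification of POMDP

### 4.1 Definition

Fix channels $K^-\preceq K\preceq K^+$. A *topology* assigns to each history one of three modes, which determines what the agent receives next.

| Mode | Lower tree | Upper tree |
|---|---|---|
| simplified | nothing | the state |
| quantized | an outcome of $K^-$ | an outcome of $K^+$ |
| closed-loop | an outcome of $K$ | an outcome of $K$ |

Let $lb(\tau_L,b_0,a_0)$ and $ub(\tau_U,b_0,a_0)$ be the optimal $Q$-values of the two trees. Without quantized nodes, these are the bounds in (1).

A *policy tree* has an action at every node. Each internal node also has its own kernel $R$, which sends the next observation to one of countably many children. The branching number of that node is $\operatorname{br}(RK)$.

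Define $B(K,L,\varepsilon)$ as the infimum of the numbers $b$ with the following property: for every POMDP in $\mathcal M(K,L)$ and every $a_0$, some policy tree starting with $a_0$ has value at least $Q^*(b_0,a_0)-\varepsilon$ and all branching numbers at most $b$.

A lower tree built from any garblings of the observations contains a policy tree. So $B$ is a lower bound for every such method of width $\varepsilon$, even if the method chooses a new quantizer for each POMDP and each node.

### 4.2 Performance Guarantees

**Theorem 1.** *For each $n\ge2$ there is a constant $C_n$ with the following property. For every sensor $K$ with $n$ inputs, every $L\ge1$ and every $0<\varepsilon\le1/C_n$, there are channels $K^-\preceq K\preceq K^+$, each with at most $(L/\varepsilon)^{C_n}$ outcomes, such that:*

*(a) For every POMDP in $\mathcal M(K,L)$, all topologies and every $a_0$,*
$$lb(\tau_L,b_0,a_0)\le Q^*(b_0,a_0)\le ub(\tau_U,b_0,a_0).$$

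*(b) If no node is simplified, in particular if all nodes are quantized, then*
$$ub(\tau_U,b_0,a_0)-lb(\tau_L,b_0,a_0)\le\varepsilon .$$

*(c) The branching is optimal for this sensor:*
$$B(K,L,\varepsilon)\le\operatorname{br}(K^-)\le\operatorname{br}(K^+)\le C_n\,B(K,L,\varepsilon).$$
*Moreover, there is one POMDP in $\mathcal M(K,L)$ on which every $\varepsilon$-optimal policy tree visits, in expectation, more than $L/4$ nodes of branching number at least $\operatorname{br}(K^+)/C_n$.*

*Proof.* See Appendices I and II. ∎

Part (a) contains (1), and parts (b) and (c) are the improvement. If the best first action leads by more than $2\varepsilon$, its interval separates from all the others. No smoothness or positivity of the sensor is assumed.

### 4.3 Size of the Simplified Trees

Rare outcomes contribute little to a branching number. An adaptive topology stops expanding histories that contain too many of them.

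**Theorem 2.** *In the setting of Theorem 1, suppose also that $\varepsilon\ge\exp(-L^{1/3})$. There are topologies without closed-loop nodes for which $ub-lb\le3\varepsilon$ on all of $\mathcal M(K,L)$. In them, all descendants of a simplified node are simplified. For each action sequence, the quantized part of either tree has at most $\big(C'_nB(K,L,\varepsilon)\big)^L$ leaves, where $C'_n$ depends only on $n$.*

*Proof.* See Appendix III. ∎

## 5 Skipping Replanning with Performance Guarantees

An optimal policy of the lower tree runs on the real system by quantizing each observation and moving to the corresponding child.

**Proposition 1.** *Execute this policy under the hypothesis of Theorem 1(b), and let $\gamma>0$. With probability at least $1-\varepsilon/\gamma$, each of $a_1,\dots,a_L$ is within $\gamma$ of optimal for the exact posterior and the remaining horizon.*

*Proof.* The terms $V_t^*(b_t)-Q^*_t(b_t,a_t)$ are nonnegative. Their expected sum telescopes to $Q^*(b_0,a_0)-lb\le\varepsilon$. Apply Markov's inequality. ∎

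This guarantee concerns a fixed terminal time, whereas [1] studies skipping with a receding horizon.

## 6 Example: Sensors with Two Inputs

Let $n=2$, and let $\nu$ be the law of the posterior probability of input 1 under the uniform prior. Assume that $\nu$ has no atoms and is supported in $[\kappa,1-\kappa]$ for some $\kappa>0$. Put $\delta=\varepsilon/\sqrt L$. Cut $[\kappa,1-\kappa]$ from left to right into intervals $J$ with $\nu(J)\,|J|=\delta$, allowing a smaller product for the last one. Let $K^\delta$ be the channel that reports which interval contains the posterior.

**Theorem 3.** *For $\varepsilon\le1/C_2$, we have $B(K,L,\varepsilon)\asymp\operatorname{br}(K^\delta)$, with constants depending only on $\kappa$. If $\nu$ is the symmetric two-piece self-similar measure of dimension $d\in(0,1]$ on $[1/3,2/3]$, then*
$$B(K,L,\varepsilon)\asymp_d\big(\sqrt L/\varepsilon\big)^{d/(1+d)} .$$

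*Proof.* See Appendix IV. ∎

## 7 Conclusions

For every sensor with finitely many inputs, a two-sided certificate needs only a constant factor more branching than near-optimal policies themselves.

There are three limitations. The constant is large, as the proof gives $C_n=\exp(O(n^2))$. The benchmark ranges over all finite action sets, so a fixed small action set may allow smaller trees. Finally, the channels come from an offline convex optimization whose running time we have not analyzed.

## References

1. D. Kong, V. Indelman. Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees. arXiv:2604.01352.
2. G. Flaspohler, N. Roy, J. Fisher. Belief-dependent macro-action discovery in POMDPs using the value of information. NeurIPS, 2020.
3. M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. JAIR, 2000.
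4. M. Krale, W. Koops, S. Junges, T. Simão, N. Jansen. Tighter value-function approximations for POMDPs. AAMAS, 2025.
5. J. Hoey, P. Poupart. Solving POMDPs with continuous or large discrete observation spaces. IJCAI, 2005.
6. A. Kara, E. Bayraktar, S. Yüksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.
7. Y. Demirci, A. Kara, S. Yüksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.
8. M. Lim, T. Becker, M. Kochenderfer, C. Tomlin, Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. JAIR, 2023.
9. D. Kong, V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703.
10. A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923.
11. O. Ordentlich, I. Tal. An upgrading algorithm with optimal power law. arXiv:2004.00869.
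12. D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.
13. L. Le Cam. Sufficiency and approximate sufficiency. Ann. Math. Statist., 1964.
14. A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. Ann. Math. Statist., 1959.
15. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
16. Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
17. A. Abdelkader, D. Mount. Economical Delone sets for approximating convex bodies. SWAT, 2018.
18. S. Arya, G. da Fonseca, D. Mount. Economical convex coverings and applications. SODA, 2023.
19. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
20. M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
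21. L. Savage. Elicitation of personal probabilities and expectations. JASA, 1971.

# Supplementary Material

## I Proof of Theorem 1(a) and (b)

Set
$$\eta=\frac{\varepsilon}{15n^2},\qquad w=\frac\eta L .$$
Let $\Gamma\ge1$ be a constant depending only on $n$, to be fixed in Appendix II. We take $\varepsilon\le 1/2$ small enough that $\Gamma\eta\le1$.

Let $\mu=\frac1n\sum_yK_y$ and write $K_y(dz)=n\,p_y(z)\mu(dz)$, where $p(z)$ lies in the probability simplex. Put $q(z)=p(z)+w\mathbf 1$, and let $\mathcal Q$ be the simplex translated by $w\mathbf 1$. On $\mathcal Q$ we have $|q|_1\le2$. Expectations of functions of $q$ refer to $z\sim\mu$ unless stated otherwise. Products and squares of vectors are coordinatewise.

### I.A A least favorable task

A *task* is a nonempty compact convex set $T\subset[-1,1]^n$ of payoff vectors. Define
$$f_T(q)=\max_{\alpha\in T}\langle\alpha,q\rangle,\qquad f_T^\eta(q)=\max_{\alpha\in T}\langle\alpha+\eta\alpha^2,q\rangle,\qquad N_T=f^\eta_T-f_T,$$
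$$\Delta_T(q,v)=f_T(q+v)+f_T(q-v)-2f_T(q).$$
We have $N_T\ge0$ on $\mathcal Q$. As a function of $v$, $\Delta_T$ is convex, even and nonnegative, and it vanishes at $0$.

We first record a standard estimate.

**Lemma 1.** *Let $X$ be continuous and convex, with minimum $0$, on a compact convex subset of $\mathbb R^n$. Under the density proportional to $e^{-X}$ with respect to Lebesgue measure on the affine hull, $\mathbb EX\le2n$ and $\mathbb EX^2\le16n^2$.*

*Proof.* Put a minimizer at the origin. Since $X(v/2)\le X(v)/2$, a change of variables gives $\int e^{-X/2}\le2^n\int e^{-X}$. That is, $\mathbb Ee^{X/2}\le2^n$. Jensen's inequality gives the first bound. Also $\mathbb P(X>2n+t)\le e^{-t/2}$, so $(\mathbb EX^2)^{1/2}\le2n+\sqrt8\le4n$. ∎

**Lemma 2.** *There is a task $U$ with*
$$\mathbb EN_U(q)\le2nw\tag{2}$$
*and the following property. For every task $T$ there is a measurable function $e_T$ with $\mathbb Ee_T(q)\le\mathbb EN_T(q)+2nw$ such that*
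$$\Delta_T\big(q,v/(8n)\big)\le e_T(q)\quad\text{whenever }v\in[-1,1]^n\text{ and }\Delta_U(q,v)\le w.\tag{3}$$

*Proof.* Tasks form a compact set in the Hausdorff metric. Let $U$ minimize the continuous functional
$$T\mapsto\mathbb E\Big[w\log\int_{[-1,1]^n}e^{-\Delta_T(q,v)/w}\,dv+N_T(q)\Big].$$
For fixed $q$, let $V$ have density proportional to $e^{-\Delta_U(q,\cdot)/w}$ on the cube, and put $e_T(q)=\mathbb E_V\Delta_T(q,V)$.

Along the Minkowski combinations $(1-s)U+sT$, the quantity $\Delta$ is affine in $s$, and $N$ is at most $(1-s)N_U+sN_T$. Comparing with $s=0$ and letting $s\downarrow0$ gives
$$\mathbb Ee_T+\mathbb EN_U\le\mathbb Ee_U+\mathbb EN_T .$$
By Lemma 1, $e_U\le2nw$. This proves the bound on $\mathbb Ee_T$, and the choice $T=\{0\}$ proves (2).

Now take $v$ as in (3), and let $s=1/(2n)$. The map $v'\mapsto(1-s)v'+sv$ sends the cube into itself. Its Jacobian is at least $1/2$, and it increases $\Delta_U/w$ by at most $s$. Since $\mathbb E_VV=0$, every vector $g$ satisfies
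$$\mathbb E_V|\langle g,V\rangle|\ge\tfrac12e^{-s}\,\mathbb E_V|\langle g,(1-s)V+sv\rangle|\ge\frac{|\langle g,v\rangle|}{8n}.$$
Let $g$ be a subgradient of $\Delta_T(q,\cdot)$ at $v_0=v/(8n)$. By evenness,
$$\Delta_T(q,V)\ge\Delta_T(q,v_0)+|\langle g,V\rangle|-\langle g,v_0\rangle .$$
Taking expectations gives (3). ∎

### I.B The geometry of the task

Let $d\alpha$ be the uniform probability measure on $U$ in its affine hull. Define
$$\Lambda(q)=\log\int_Ue^{\langle\alpha,q\rangle/(\Gamma^2w)}d\alpha,\qquad\Phi(q)=\Lambda(q)-\sum_y\log(q_y+\Gamma w),$$
where $\Phi$ has domain $\{q:\min_yq_y>-\Gamma w\}$. Put
$$m(q)=\Gamma^2w\,\nabla\Lambda(q)\in U,\qquad\|v\|_q^2=\nabla^2\Phi(q)[v,v],$$
$$D(q,u)=\Phi(q)-\Phi(u)-\langle\nabla\Phi(u),q-u\rangle .$$
Lengths of segments are measured in the local norms $\|\cdot\|_q$. Note that $|v_y|\le(q_y+\Gamma w)\|v\|_q$.

A centered real log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [15]. The second and third derivatives of $\Lambda$ are central moments of such variables. Hence $\Phi$ is self-concordant: $|\nabla^3\Phi(q)[v,v,v]|\le2\|v\|_q^3$. We use two standard consequences [16].

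- **(S1)** Along a segment of length $\rho$, the local norms differ by a factor of at most $e^\rho$.
- **(S2)** If $\|q'-q\|_q\le1/2$, then $q'$ is in the domain, and the norms at $q$ and $q'$ differ by a factor of at most $2$.

Apply Lemma 1 on $U$ to $X(\alpha)=(f_U(q)-\langle\alpha,q\rangle)/(\Gamma^2w)$. This gives
$$f_U(q)-\langle m(q),q\rangle\le2n\Gamma^2w,\qquad\nabla^2\Lambda(q)[q,q]\le16n^2.\tag{4}$$
By Cauchy–Schwarz, $|\nabla^2\Lambda(q)[v,q]|\le4n\|v\|_q$.

**Lemma 3.** *For $q,u\in\mathcal Q$:*

1. *If $\|v\|_q\le1/2$, then $\Delta_U(q,v)\le28n\Gamma^2w\|v\|_q$.*
2. *The segment from $u$ to $q$ has length at most $1+2D(q,u)$.*
3. *$f_U(q)-\langle m(u),q\rangle\le9n\Gamma^2w\,(1+D(q,u))$.*

*Proof.* (1) By convexity it suffices to treat $\|v\|_q=1/2$. Let $q_s=q+sv$. By (S2), $\|v\|_{q_s}\le1$ for $s\in[0,1]$. Using (4),
$$\frac{f_U(q+v)-\langle m(q),q+v\rangle}{\Gamma^2w}\le2n+\int_0^1\nabla^2\Lambda(q_s)[v,\,q_s+(1-s)v]\,ds\le7n .$$
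Add the same bound for $-v$, and use $\langle m(q),q\rangle\le f_U(q)$.

(2) Assume $q\neq u$, and let $g(s)=\|q-u\|_{u+s(q-u)}$. Then $D(q,u)=\int_0^1(1-s)g(s)^2ds$, and self-concordance makes $1/g$ a 1-Lipschitz function. Let $s_0$ be the first $s$ with $(1-s)g(s)\le1/2$. Before $s_0$ we have $g\le2(1-s)g^2$. After $s_0$ we have $1/g\ge1-s_0$. Hence $\int_0^1g\le2D(q,u)+1$.

(3) Put $\lambda(q)=\langle\nabla\Lambda(q),q\rangle-\Lambda(q)$. Then $\nabla\lambda(q)=\nabla^2\Lambda(q)q$, so part 2 gives $|\lambda(q)-\lambda(u)|\le4n(1+2D(q,u))$. The Bregman divergence $D_\Lambda$ of $\Lambda$ is at most $D$, and
$$\langle\nabla\Lambda(q)-\nabla\Lambda(u),q\rangle=D_\Lambda(q,u)+\lambda(q)-\lambda(u).$$
Combine this with the first bound in (4). ∎

### I.C The two channels

Let $\theta=1/(1000n^3\Gamma^2)$. Choose centers $q^1,q^2,\dots\in\mathcal Q$ greedily, subject to $\|q^i-q^j\|_{q^j}>\theta$ for all $j<i$. On $\mathcal Q$ we have $\|v\|_q\le2|v|_1/w$, so there are at most $(9/(\theta w))^n$ centers. Assign each $q\in\mathcal Q$ to the first center with $\|q-q^i\|_{q^i}\le\theta$. The **lower channel** $K^-$ reports the index $I$ of the cell that contains $q(z)$.

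Cell $i$ lies in the polytope $P_i$ with the $2n$ vertices $q^i\pm\theta\sqrt n\,v_k$, where $v_1,\dots,v_n$ is an orthonormal basis for $\|\cdot\|_{q^i}$. For $q$ in the cell and $q'\in P_i$, (S2) gives $\|q'-q\|_q\le4\sqrt n\,\theta$. By Lemma 3(1) and the choice of $\theta$, the vector $8n(q'-q)$ satisfies the hypotheses of (3). Using also $q_y+\Gamma w\le2\Gamma q_y$, we obtain
$$\Delta_T(q,q'-q)\le e_T(q),\qquad q'\ge q/2\ \text{ coordinatewise}.\tag{5}$$

Given $z$, draw a vertex $v$ of $P_I$ with mean $q(z)$, using weights that are continuous on each cell. Independently draw $\chi\in\{0,1\}^n$ with $\mathbb E\chi_y=p_y/q_y$. Then $\mathbb E[v\chi\mid z]=p(z)$. Let $\omega$ be the law of $j=(I,v,\chi)$ when $z\sim\mu$. The **upper channel** is
$$K^+_y(j)=n\,\omega(j)\,v_y\chi_y .$$
Drawing $z$ from its conditional law given $j$ maps $K^+_y$ to $n\,\mathbb E[v_y\chi_y\mid z]\,\mu(dz)=K_y(dz)$. So $K^+$ is a channel and $K\preceq K^+$. Its first component has law $K^-_y$, and therefore
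$$\operatorname{br}(K^-)\le\operatorname{br}(K^+)\le2n2^n\operatorname{br}(K^-).\tag{6}$$
The bound on the number of outcomes in Theorem 1 follows from the number of centers.

**Lemma 4.** *There is a Markov kernel $S$ such that, for every $y$ and every function $g$ with $|g|\le1$,*
$$\big|\mathbb E_{K^+_y}g-\mathbb E_{SK^-_y}g\big|\le4\eta\,\mathbb E_{SK^-_y}g^2+7n^2w.\tag{7}$$

*Proof.* Fix a task $T$ and drop it from the notation. Consider a cell $i$ of positive mass, with barycenter $\bar q$, and any $q$ in this cell.

If $\alpha^0$ attains $f(q)$, then on $P_i$ we have $f(q')-\langle\alpha^0,q'\rangle\le\Delta(q,q'-q)\le e(q)$. The random vertex has conditional mean $\bar q$, so
$$\mathbb E[f(v)\mid I=i]\le f(\bar q)+e(q).$$
If $\alpha$ attains $f^\eta(q)$, then
$$\begin{aligned}\langle\alpha,\bar q\rangle&\ge2\langle\alpha,q\rangle-f(2q-\bar q)\\&=2f(q)+2N(q)-2\eta\langle\alpha^2,q\rangle-f(2q-\bar q)\\&\ge f(\bar q)-e(q)+2N(q)-4\eta\langle\alpha^2,\bar q\rangle ,\end{aligned}$$
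where the last line uses both parts of (5). Together these give
$$\mathbb E[f(v)\mid I=i]-f^{4\eta}(\bar q)\le2e(q)-2N(q).$$
By Lemma 2, the right side has mean at most $4nw$.

Let $k^+_j=(K^+_y(j)/n)_y$ and $k^-_i=(K^-_y(i)/n)_y$. We have $\mathbb E|v-v\chi|_1=nw$ and $|q-p|_1=nw$. In the $\ell^1$ norm, $f$ is 1-Lipschitz and $f^{4\eta}$ is 2-Lipschitz. By homogeneity,
$$\sum_jf_T(k_j^+)\le\sum_if_T^{4\eta}(k_i^-)+7nw.\tag{8}$$

For vectors $\alpha_j\in[-1,1]^n$ and a kernel $S$, consider
$$\sum_j\langle\alpha_j,k^+_j\rangle-\sum_{i,j}S(j\mid i)\langle\alpha_j+4\eta\alpha_j^2,k_i^-\rangle .$$
This is concave in $(\alpha_j)$ and affine in $S$. By (8) with $T=\operatorname{conv}\{\alpha_j\}$, its minimum over $S$ is at most $7nw$. The minimax theorem gives one $S$ that achieves this bound for all $(\alpha_j)$. To obtain (7), let coordinate $y$ of $\alpha_j$ be $\pm g(j)$ and let the other coordinates be $0$. ∎

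### I.D The value bounds

At each node, an agent who receives a more informative outcome can garble it and follow a policy designed for the less informative one. An agent who receives the state can sample any channel of the feature. This proves (a). It also reduces (b) to the case in which all nodes are quantized.

Take a deterministic optimal policy of the upper tree, defined on all outcome histories. For every partial history of states, outcomes and actions, let $M+\frac12$ be its expected total return in the upper model, defined by backward recursion. Then $|M|\le\frac12$.

Run this policy in the lower model, on outcomes produced by $S$. In this run, state transitions change $M$ by increments of conditional mean zero. Let $g_t$ be the increment at the $t$-th observation, let $d_t$ be its conditional mean, and put $\Sigma=\sum_t\mathbb Eg_t^2$. Under $K^+_y$ the increment has mean zero, so (7) gives
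$$\sum_t\mathbb E|d_t|\le4\eta\Sigma+7n^2\eta .$$
Expanding the increments of $M^2$ gives $\Sigma\le\frac14+\sum_t\mathbb E|d_t|$. Since $4\eta\le\frac12$,
$$ub-lb\le\sum_t\mathbb E|d_t|\le2\eta+14n^2\eta\le\varepsilon .\qquad∎$$

## II Proof of Theorem 1(c)

The optimal policy of the fully quantized lower tree shows that $B\le\operatorname{br}(K^-)$. By (6), it remains to build the hard POMDP. The argument below uses no property of the task $U$ other than (2).

**Step 1: an accurate report nearly determines the cell.** Let $R$ send $z$ to a child $j$ labeled by a point $u_j\in\mathcal Q$. We claim that
$$\mathbb E\,D(q(z),u_j)<2\quad\Longrightarrow\quad\operatorname{br}(K^-)\le C\operatorname{br}(RK),\tag{9}$$
where $C$ depends only on $n$ and $\theta$.

Fix $u$ and an integer $k\ge0$, and let $\rho=1+2k$. Suppose cell $i$ contains a point $q$ with $D(q,u)\le k$. Lemma 3(2), (S1) and (S2) give
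$$\|q^i-u\|_u\le(\rho+2\theta)e^\rho\le e^{2\rho},\qquad\|\cdot\|_{q^i}\le2e^\rho\|\cdot\|_u .$$
Such centers are therefore $\theta e^{-\rho}/2$-separated in $\|\cdot\|_u$. By comparison of volumes, there are at most $(1+4e^{3\rho}/\theta)^n$ of them.

Now let $k=\lceil D(q(z),u_j)\rceil$. Since $K_y\le n\mu$, its mean under input $y$ is at most $2n+1$. Under that input,
$$H(I)\le H(j)+H(k)+n\,\mathbb E\big[3+6k+\log(5/\theta)\big].$$
Finally $H(k)\le1+\log(1+\mathbb Ek)$, which proves (9).

**Step 2: a score with small variance.** Put $\bar w=\Gamma w$, so that $\bar w\le1/L$. With $\mathbf e_y$ the standard basis vectors, define the proper scoring rule [21]
$$\beta_u(y)=\bar w\big[\Phi(u)+\langle\nabla\Phi(u),\mathbf e_y+w\mathbf 1-u\rangle\big],\qquad u\in\mathcal Q .$$
Under the posterior $p$, its mean is $\bar w[\Phi(q)-D(q,u)]$. Also
$$\beta_u(y)=\frac{m_y(u)}\Gamma-\frac{\bar w}{u_y+\bar w}+c_u,$$
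where
$$c_u=\bar w\Big[-\lambda(u)-\sum_y\log(u_y+\bar w)+\sum_y\frac{u_y}{u_y+\bar w}\Big]+w\langle\bar w\nabla\Phi(u),\mathbf 1\rangle .$$
We bound the three terms of $\beta_u$ in turn.

Since $m(u)\in U$, we have $\eta\langle m(u)^2,q\rangle\le N_U(q)+f_U(q)-\langle m(u),q\rangle$. By Lemma 3(3),
$$\frac{\langle m(u)^2,p\rangle}{\Gamma^2}\le\frac{N_U(q)}\eta+\frac{9n(1+D(q,u))}L.\tag{10}$$

Next, $x\le2+2(x-1-\log x)$ for $x>0$. Applying this to the logarithmic part of $D$ gives
$$\sum_yp_y\frac{\bar w^2}{(u_y+\bar w)^2}\le\bar w\sum_y\frac{q_y+\bar w}{u_y+\bar w}\le\frac{2n+2D(q,u)}L .$$

Finally, $\lambda(0)=0$, and (4) and $|u|_1\le 2$ give
$$0\le\frac d{ds}\lambda(su)\le\min\{16n^2/s,\ 4s/\bar w^2\}.$$
Thus $0\le\lambda(u)\le2+16n^2\log(1/\bar w)$, and $|c_u|=O_n(\bar w\log(3/\bar w))=O_n(L^{-1/2})$.

By these bounds and (2), there is $c_*\ge1$, depending on $n$ but **not on $\Gamma$**, with the following property. If $y$ is uniform, $z\sim K_y$, and $u$ is any randomized function of $z$, then
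$$|\beta_u(y)|\le c_*,\qquad\mathbb E\beta_u(y)^2\le\frac{c_*\,(1+\mathbb ED(q,u))}L.\tag{11}$$
We now fix $\sigma=1/(200c_*)$ and $\Gamma=120n^2/\sigma$. The requirement $\Gamma\eta\le1$ becomes $\varepsilon\le\sigma/8$.

**Step 3: the POMDP.** By compactness, choose a finite action set $\mathcal A\subset\mathcal Q$ with $\min_{u\in\mathcal A}D(q,u)\le1$ for all $q\in\mathcal Q$. Let $D_*=\mathbb E\min_{u\in\mathcal A}D(q,u)\le1$. The best achievable mean score is $\bar\beta=\bar w(\mathbb E\Phi(q)-D_*)$. By (11), $|\bar\beta|\le c_*$ and $\bar\beta^2\le2c_*/L$.

The state consists of the time $t$, a fresh uniform feature $y_t$, and an account $s_t$. The action $a_0$ has no effect, and $s_1=\frac12$. Call step $t$ *active* if $|s_t-\frac12|<\frac14$. At an active step,
$$s_{t+1}=s_t+\sigma\big(\beta_{a_t}(y_t)-\bar\beta\big),$$
and otherwise $s_{t+1}=s_t$. The only reward is $s_{L+1}\in[0,1]$, paid at time $L$.

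For any policy, let $D_t\ge D_*$ be the mean of $D(q(z_t),a_t)$ conditional on everything before $y_t$ is drawn. At an active step the account has drift $-\sigma\bar w(D_t-D_*)$. Hence $Q^*=\frac12$. If $D_t\ge2$, then $D_t-D_*\ge D_t/2$. So the policy loses at least $\sigma\bar wY/2$, where
$$Y=\mathbb E\sum_{t\text{ active},\ D_t\ge2}D_t .$$

Suppose that the expected number of steps with $D_t<2$ is at most $L/4$. We show that $Y\ge L/2$. Expanding squares and using (11),
$$\mathbb E\big(s_{L+1}-\tfrac12\big)^2\le\frac1L\,\mathbb E\sum_{t\text{ active}}\Big[\frac{\sigma D_t}2+2\sigma^2c_*(3+D_t)\Big]\le3\sigma+\frac{\sigma Y}L .$$
There are two cases.

- If $|s_{L+1}-\frac12|\ge\frac14$ with probability at least $\frac12$, the left side is at least $1/32$. Since $3\sigma\le1/64$, we get $Y\ge L$.
- Otherwise all $L$ steps are active with probability at least $\frac12$. Then at least $L/4$ active steps have $D_t\ge2$ in expectation, and $Y\ge L/2$.

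The loss is therefore at least $\sigma\Gamma\eta/4=2\varepsilon$. Consequently, every $\varepsilon$-optimal policy tree visits more than $L/4$ nodes with $D_t<2$, in expectation. By (9) and (6), each such node has branching number at least $\operatorname{br}(K^+)/C_n$. ∎

## III Proof of Theorem 2

This is a typical-set argument. Let $K'$ be either $K^-$ or $K^+$, and let it have $k$ outcomes. Define
$$\pi(j)=\frac1{2n}\sum_yK'_y(j)+\frac1{2k},\qquad\ell(j)=-\log\pi(j)\in[0,\log2k].$$
Under every input, the mean of $\ell$ is at most $\log(2n\operatorname{br}(K'))$.

Use quantized nodes until the sum of $\ell$ along the history exceeds
$$\ell_*=L\log\big(2n\operatorname{br}(K')\big)+\log(2k)\sqrt{L\log(1/\varepsilon)},$$
and use simplified nodes afterwards. By the Azuma–Hoeffding inequality, any policy reaches the cut with probability at most $\varepsilon$. A policy for the pruned tree can be followed in the unpruned tree up to the cut, and conversely. Each bound therefore moves by at most $\varepsilon$, and the width is at most $3\varepsilon$.

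The stopped outcome sequences are prefix-free, and each has probability at least $e^{-\ell_*}/(2k)$ under independent draws from $\pi$. So there are at most $2ke^{\ell_*}$ of them. The hypothesis on $\varepsilon$ gives $\log(2k)=O_n(L^{1/3})$ and $\sqrt{L\log(1/\varepsilon)}\le L^{2/3}$. Hence $2ke^{\ell_*}\le e^{O_n(L)}\operatorname{br}(K')^L$, and Theorem 1(c) completes the proof. ∎

## IV Proof of Theorem 3

Parametrize $\mathcal Q$ by $s=p_1$, and let $\phi(s)$ be the restriction of $\Phi$. For $n=2$, the constants $\Gamma$ and $\theta$ are absolute, and $\delta=60\sqrt{w\eta}$. Let $J$ denote the random interval reported by $K^\delta$.

An interval $E$ that contains $k$ complete intervals of the partition, other than the last, satisfies
$$k\sqrt\delta\le\sqrt{\nu(E)\,|E|}\tag{12}$$
by Cauchy–Schwarz.

**Upper bound.** Apply (10) with $u=q$, and use (2) and $p_y\ge\kappa$. This gives $\mathbb E[\delta^2\phi'(s)^2]=O_\kappa(1)$. So $X=\lceil1+\delta|\phi'(s)|\rceil$ has mean $O_\kappa(1)$.

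For an integer $x\ge1$, the set $\{X\le x\}$ is an interval on which $\phi'$ varies by at most $2x/\delta$. Let $\rho_{J,x}=\int_{J\cap\{X\le x\}}\sqrt{\phi''}$. Cauchy–Schwarz and $\nu(J)|J|\le\delta$ give
$$\sum_J\nu(J)\rho_{J,x}^2\le2x,\qquad\text{hence}\qquad\mathbb E\big[\rho_{J,X}^2/X^3\big]\le\sum_{x\ge1}2/x^2 .$$
Since $\log(1+\rho)\le1+3\log X+\rho^2/X^3$, it follows that $\mathbb E\log(1+\rho_{J,X})=O_\kappa(1)$.

By (S2), centers are at length at least $\theta/2$ from each other, and each cell lies within length $2\theta$ of its center. A segment of length $\rho$ therefore meets $O(1+\rho)$ cells. Using $K_y\le2\mu$, under either input,
$$H(I)\le H(J)+H(X)+\mathbb E\log(1+\rho_{J,X})+O(1)\le H(J)+O_\kappa(1).$$
Thus $B\le\operatorname{br}(K^-)=O_\kappa(\operatorname{br}(K^\delta))$.

**Lower bound.** Let $g(s)=\int(s-t)_+\,\nu(dt)$. Each tangent line of $g$ has the form $\langle\alpha,(s+w,1-s+w)\rangle$ with $|\alpha|_\infty\le2$. Let $U'$ be the closed convex hull of these vectors, multiplied by $1/(2\sqrt L)$. Then $f_{U'}=g/(2\sqrt L)$ on the line through $\mathcal Q$, and $N_{U'}\le2w$.

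Since $U'$ satisfies (2), Appendix II applies to the cells built from $U'$. Their index $I'$ has $H(I')\le\log B+O(1)$ under either input.

Each of these cells lies in an interval $E=[s-h,s+h]$ of radius $\theta$ in the local norm at its center. Lemma 3(1) gives
$$h\,\nu(E)\le g(s+2h)+g(s-2h)-2g(s)=O(w\sqrt L)=O(\delta).$$
By (12), the cell meets $O(1)$ intervals of the partition. Hence $H(J)\le H(I')+O(1)$, and $\operatorname{br}(K^\delta)=O(B)$.

**Self-similar measures.** Every interval satisfies $\nu(J)=O_d(|J|^d)$. So each interval of the partition has mass $O_d(\delta^{d/(1+d)})$, which bounds $\operatorname{br}(K^\delta)$ from below as claimed.

For the reverse bound, choose the least $k$ with $2^{-k(1+1/d)}\le\delta$. The support is covered by $2^k$ intervals of mass $2^{-k}$ and length at most $2^{-k/d}$. By (12), each meets $O(1)$ intervals of the partition. Therefore $\operatorname{br}(K^\delta)=O(2^k)=O(\delta^{-d/(1+d)})$. ∎
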